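\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,tcolorbox}
\usepackage[colorlinks=true,allcolors=blue!55!black]{hyperref}

\newtcolorbox{propbox}{colback=blue!5!white,colframe=blue!40!black,boxrule=0.5pt,arc=3pt,left=2pt,right=2pt,top=2pt,bottom=2pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{siproposition}{Proposition}
\renewcommand{\thesiproposition}{S\arabic{siproposition}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{\bfseries One Expansion for Objective and Lag:\\ A Short Convergence Proof for VESPER}
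\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning a molecular free energy from simulations that the model itself biases is a feedback problem: the parameters follow averages over walkers, and the walkers relax toward laws that move with the parameters. For their method VESPER, Kaplan, P\'erez-Lemus, Hua, de Pablo and Vanden-Eijnden proved that the objective error plus a weighted Kullback--Leibler lag decays exponentially under log-Sobolev and Polyak--\L{}ojasiewicz inequalities. We give a simpler, self-contained proof with the same hypotheses, learning-rate threshold and rate. A bounded change of the free energy changes the objective and the lag by linear terms plus one common quadratic remainder. This shows that the learning direction is the gradient of the objective minus the gradient of the lag. Since the lag cannot become negative, it also bounds the latter gradient. The expansion replaces the moving-target entropy identities, the appeal to Pinsker's inequality and the weighted Cauchy--Schwarz estimate of the original proof. Ladders containing the physical level are covered with improved constants, and the common-minimizer property of the objective follows from Jensen's inequality.
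\end{abstract}

\section{Introduction}

A free energy over collective variables (CVs) records which states of a molecular system are stable and which barriers separate them. It is hard to estimate because the simulations that supply the data seldom cross those barriers. Adaptive methods use the current estimate to bias the simulation, so their analysis must account for samples that always trail behind the model.

VESPER \cite{vesper} trains one model on a ladder of tempering levels, each carrying a physical and an auxiliary population of walkers. Its convergence theorem \cite[Theorem~S6]{vesper} states that the objective error $F-F_*$ and the sampling lag $H$ decay together when the learning rate is below an explicit threshold. The original proof differentiates the entropy of each kind of population against its moving target. It then bounds the gradient error population by population and recombines the bounds across the ladder.

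We show that a single calculation does the work of these steps. Freeze the walkers and view $H$ as a function of the free energy. It differs from the objective by an affine function, and it is nonnegative with curvature at most one. These two facts give
\begin{equation}\label{eq:two-facts}
 \dot\theta=-\eta(\nabla F-\nabla H),\qquad \|\nabla H\|^2\le 2B^2H,
\end{equation}
where $\eta$ is the learning rate and $B$ bounds the parameter gradient of the model. Learning therefore changes $F+H$ at the rate $-\eta\|\nabla F\|^2+\eta\|\nabla H\|^2$, and the relaxation of the walkers absorbs the positive term.

The paper makes three contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{The convergence theorem from one expansion.} Lemma~\ref{lem:expansion} gives both parts of \eqref{eq:two-facts} for the whole ladder, using only Taylor's formula and $\KL\ge0$. The theorem follows with its original constants (Theorem~\ref{thm:main}).
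\item \textbf{The physical endpoint.} If the ladder contains the unbiased level, the same argument gives a larger learning-rate threshold than in \cite{vesper} (Proposition~\ref{prop:endpoint}).
\item \textbf{The common minimizer.} One application of Jensen's inequality identifies the minimizer at every level, including both endpoints (Proposition~\ref{prop:minimizer}).
\end{itemize}

\section{Methodology}

\subsection{Collective variables and the tempered objective}

Let $\varrho$ be the equilibrium law on the configuration space $\cX$, let $s:\cX\to\cS$ be the CV map, and let $p$ be the density of $s(x)$ under $\varrho$, positive almost everywhere on $\cS$. We measure energy in units of $k_BT$, so the physical free energy is $g_\star=-\log p$. A function $h$ on $\cS$ is also read as the function $h\circ s$ on $\cX$.

The objective of a level with exponent $0<\alpha<1$ is
\begin{equation}\label{eq:level}
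 \ell_\alpha[g]=\frac1\alpha\log\int_{\cS}e^{-\alpha g}\,\dd s
 +\frac1{1-\alpha}\log\E_\varrho e^{(1-\alpha)g}.
\end{equation}
At $\alpha=1$ the second term is replaced by $\E_\varrho g$. At $\alpha=0$, where $\cS$ must be compact, the first is replaced by $-\E_ug$, with $u$ uniform on $\cS$. A ladder has exponents $0\le\alpha_1<\dots<\alpha_K\le1$ and weights $c_k>0$ summing to one. Its objective and its auxiliary and physical target laws are
\[
 \cF[g]=\sum_kc_k\,\ell_{\alpha_k}[g],\qquad
 P_k^g\propto e^{-\alpha_kg}\,\dd s,\qquad
 \nu_k^g\propto e^{(1-\alpha_k)g}\varrho .
\]
In the notation of \cite{vesper}, $g=\beta G$ and $\cF=\beta\mathcal L_{\mathrm{VESPER}}$. We call $g$ \emph{admissible} if every integral in $\cF[g]$ converges absolutely. The model $g_\theta$ is differentiable in $\theta\in\mathbb R^n$, and we write $f_\theta=\nabla_\theta g_\theta$ and $F(\theta)=\cF[g_\theta]$.

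\begin{proposition}[Common minimizer; {\cite[Proposition~1]{vesper}}]\label{prop:minimizer}
Suppose $g_\star$ is admissible. On admissible functions, $\cF$ is convex and unchanged by adding constants, and its minimizers are exactly the functions $g_\star+C$. Hence, if a model family contains one of them, all its minimizers have this form. Whenever differentiation under the integrals is allowed,
\[
 \nabla F(\theta)=\sum_kc_k\bigl(\E_{\nu_k^{g_\theta}}f_\theta-\E_{P_k^{g_\theta}}f_\theta\bigr).
\]
\end{proposition}

The convergence proof does not use this proposition.

\subsection{One expansion for the whole ladder}\label{sec:expansion}

Let $0<\alpha_k<1$ for all $k$. We label the $2K$ populations by a single index $i$, as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Population at level $k$ & Law $\zeta_i$ & Reference $r_i$ & Exponent $b_i$ & Weight $w_i$\\
\midrule
Auxiliary, on $\cS$ & $\rho_k$ & $\dd s$ & $-\alpha_k$ & $c_k/\alpha_k$\\
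Physical, on $\cX$ & $\nu_k$ & $\varrho$ & $1-\alpha_k$ & $c_k/(1-\alpha_k)$\\
\bottomrule
\end{tabular}
\end{center}
Every target is then $\pi_i^g=e^{b_ig}r_i/Z_i[g]$, with $Z_i[g]=\int e^{b_ig}\,\dd r_i$. For probability laws $\zeta=(\zeta_i)$, the objective, the sampling lag and the signed population average are
\begin{equation}\label{eq:defs}
 \cF[g]=\sum_iw_i\log Z_i[g],\qquad
 \cH[g,\zeta]=\sum_iw_i\KL(\zeta_i\|\pi_i^g),\qquad
 m_\zeta(h)=\sum_iw_ib_i\,\E_{\zeta_i}h .
\end{equation}
Thus $m_\zeta(h)=\sum_kc_k(\E_{\nu_k}h-\E_{\rho_k}h)$. The only property of the ladder that we need is
\begin{equation}\label{eq:normalization}
 \sum_iw_ib_i^2=\sum_kc_k\{\alpha_k+(1-\alpha_k)\}=1 .
\end{equation}

\begin{lemma}[Common remainder]\label{lem:expansion}
Consider any finite family $(r_i,b_i,w_i)$ with $w_i>0$ and $\sum_iw_ib_i^2=1$. Suppose that $0<Z_i[g]<\infty$ for all $i$ and that $\cH[g,\zeta]<\infty$, and write $\pi=(\pi_i^g)$. For each bounded $h$ there is $R\in[0,\frac12\|h\|_\infty^2]$ such that
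\begin{equation}\label{eq:expansion}
\begin{aligned}
 \cF[g+h]-\cF[g]&=m_\pi(h)+R,\\
 \cH[g+h,\zeta]-\cH[g,\zeta]&=m_\pi(h)-m_\zeta(h)+R .
\end{aligned}
\end{equation}
Consequently, every vector-valued $f$ with $\|f\|\le B$, where $B>0$, satisfies
\begin{equation}\label{eq:selfbound}
 \|m_\pi(f)-m_\zeta(f)\|^2\le2B^2\,\cH[g,\zeta].
\end{equation}
\end{lemma}

The bound \eqref{eq:selfbound} says that one gradient step cannot make the lag negative. The step is taken from $g_\theta$ to $g_\theta+\delta^\top f_\theta$, and so generally leaves the model family. This matters because the hypotheses below give no control on second derivatives in $\theta$, whereas \eqref{eq:normalization} bounds the curvature in $g$.

\subsection{Coupled sampling and learning}

The overdamped population dynamics of \cite{vesper}, without replica exchange, are
\begin{equation}\label{eq:dynamics}
 \partial_t\zeta_i=d_i\,\nabla\!\cdot\!\Bigl(\zeta_i\nabla\log\frac{\zeta_i}{\pi_i^{\theta_t}}\Bigr),
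 \qquad
 \dot\theta_t=-\eta\,m_{\zeta_t}(f_{\theta_t}),
\end{equation}
with diffusion constants $d_i>0$ and $\pi_i^\theta=\pi_i^{g_\theta}$. Suppose $F_*=\min F$ is finite, and set
\[
 H_t=\cH[g_{\theta_t},\zeta_t],\qquad V_t=F(\theta_t)-F_*+H_t .
\]
The hypotheses are those of \cite{vesper}. They are imposed on an open set $\cO$ that contains the sublevel set $\{\theta:F(\theta)\le F(\theta_0)+H_0\}$.
\begin{enumerate}[label=(C\arabic*)]
\item Each $g_\theta$ with $\theta\in\cO$ is admissible, has the spatial regularity that \eqref{eq:dynamics} requires, and satisfies $\|f_\theta(s)\|\le B$ for all $s$, where $0<B<\infty$.
\item The system \eqref{eq:dynamics} is well posed and $H_0<\infty$. Relative entropies can be differentiated along it by the chain rule, and integration by parts leaves no boundary terms.
\item For all $i$, all $\theta\in\cO$ and all laws $\xi$, the log-Sobolev inequality $I(\xi\|\pi_i^\theta)\ge2\lambda_i\KL(\xi\|\pi_i^\theta)$ holds, where $I(\xi\|\pi)=\E_\xi\|\nabla\log(\xi/\pi)\|^2$ and $\lambda_i>0$. We put $a=\min_id_i\lambda_i$.
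\item For some $\mu>0$, $\|\nabla F\|^2\ge2\mu(F-F_*)$ on $\cO$.
\end{enumerate}

\begin{propbox}
\begin{theorem}[Convergence of the ladder; {\cite[Theorem~S6 and Corollary~S7]{vesper}}]\label{thm:main}
Let $0<\alpha_k<1$ for all $k$, and let $0<\eta<a/B^2$. Under \textup{(C1)--(C4)}, for all $t\ge0$,
\begin{equation}\label{eq:rate}
 V_t\le e^{-\kappa t}V_0,\qquad\kappa=2\min\{\eta\mu,\;a-\eta B^2\}.
\end{equation}
Under \textup{(C1)--(C3)} alone, for all $T>0$,
\begin{equation}\label{eq:stationarity}
 \frac1T\int_0^T\|\nabla F(\theta_t)\|^2\,\dd t\le\frac{V_0}{\eta T}.
\end{equation}
\end{theorem}
\end{propbox}

The complete proof consists of Sections~\ref{app:lemma} and~\ref{app:main}.

\subsection{Related work}

\paragraph{VESPER.}
Theorem~\ref{thm:main}, its hypotheses and the Lyapunov function $V$ are due to Kaplan et al.\ \cite{vesper}, whose proof is the only earlier one we know. We keep their closing steps: a difference of squares, Gr\"onwall's inequality and a first-exit argument. Two relatives of Lemma~\ref{lem:expansion} appear in their paper outside the convergence proof. They compute the second variation of the objective to show that it is nonnegative, and their dual formulation exhibits the lag of a level as a duality gap. We use the corresponding upper bound on the second variation, and apply it to that gap.

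\paragraph{Two-timescale descent--ascent.}
Lyapunov functions that add an outer optimality gap to a multiple of an inner gap were used by Yang, Kiyavash and He \cite{yang} and Doan \cite{doan} in finite dimensions, and by Lu \cite{lu} for mean-field dynamics. The finite-dimensional form of the first identity in \eqref{eq:two-facts} is implicit in Doan's computation. Doan and Lu estimate the two gaps separately, using bounds on mixed second derivatives that (C1) does not provide. Other systems that couple parameter updates to Langevin sampling are analyzed in \cite{marion,caprio,oliva}.

\paragraph{Classical inequalities.}
The bound on $R$ is Hoeffding's lemma \cite{hoeffding}, which we reprove. Bounding the gradient of a nonnegative smooth function by taking one gradient step is a standard device in optimization; see, for example, \cite{srebro}. For a single population, \eqref{eq:selfbound} is Pinsker's inequality, and our argument reduces to its known derivation from Hoeffding's lemma \cite[Theorem~4.19]{blm}, in the spirit of \cite{bobkov}. What we add is to apply this argument once to the whole ladder, and to read the gradient identities from the same expansion. The inequality behind Proposition~\ref{prop:minimizer} is the monotonicity of power means \cite{hlp}.

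\section{Comparison with the original proof}

Table~\ref{tab:comparison} matches the steps of the two proofs. Three separate calculations in \cite{vesper} become three readings of \eqref{eq:expansion}. After \eqref{eq:normalization}, the proof never distinguishes levels or kinds of population. No estimate is imported in exchange: the lemma is proved from the definitions, whereas the original argument takes Pinsker's inequality as given.

\begin{table}[ht]
\centering\small
\caption{The steps in the two proofs of Theorem~\ref{thm:main}.}\label{tab:comparison}
\begin{tabular}{@{}p{0.23\linewidth}p{0.42\linewidth}p{0.27\linewidth}@{}}
\toprule
Step & Kaplan et al.\ \cite{vesper} & This paper\\
\midrule
Gradient of $F$ & Taken from the earlier propositions on the objective & First line of \eqref{eq:expansion}\\[2pt]
Moving targets & Two score formulas, two entropy identities, and their weighted sum & Second line of \eqref{eq:expansion}\\[2pt]
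Gradient error & Pinsker's inequality for each of the $2K$ populations, then weighted Cauchy--Schwarz & $\cH\ge0$ in \eqref{eq:expansion}, for one choice of $h$\\[2pt]
Conclusion & Difference of squares, first exit, Gr\"onwall & Unchanged\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and conclusion}

We derived the convergence of VESPER from one second-order expansion shared by the objective and the lag. The expansion accounts for the constants in the theorem. The lag has the same weights as the objective so that their difference is affine in the free energy. The threshold $a/B^2$ is free of $K$ and of factors $1/\alpha_k$ because the total curvature bound \eqref{eq:normalization} equals one. The proof applies unchanged to any finite family of exponential tilts with that normalization.

The result remains conditional on the log-Sobolev and Polyak--\L{}ojasiewicz inequalities. Like the original, it does not address inertia, finitely many walkers, discrete updates or replica exchange.

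\appendix
\section{Proofs}

\subsection{The common minimizer}

\begin{proof}[Proof of Proposition~\ref{prop:minimizer}]
Fix a level $\alpha\in[0,1]$, put $h=g-g_\star$, and let $\E$ denote expectation under the density proportional to $p^\alpha$. Write $M_b(h)=b^{-1}\log\E e^{bh}$ for $b>0$, and $M_0(h)=\E h$. The function $h$ is integrable. At an endpoint this is part of admissibility, and otherwise it follows from the finiteness of $\E e^{-\alpha h}$ and $\E e^{(1-\alpha)h}$. Substituting $g=h-\log p$ in \eqref{eq:level} and applying Jensen's inequality gives
\[
 \ell_\alpha[g]-\ell_\alpha[g_\star]=M_\alpha(-h)+M_{1-\alpha}(h)\ge-\E h+\E h=0 .
\]
At least one subscript is positive, so equality holds exactly when $h$ is constant almost everywhere. Each $M_b$ is convex by H\"older's inequality and satisfies $M_b(h+C)=M_b(h)+C$. Hence $\ell_\alpha$ is convex and unchanged by constants, and all these properties pass to the positive combination $\cF$. Finally, the two terms of $\ell_{\alpha_k}[g_\theta]$ have gradients $-\E_{P_k^{g_\theta}}f_\theta$ and $\E_{\nu_k^{g_\theta}}f_\theta$, at the endpoints as well.
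\end{proof}

\subsection{The common remainder}\label{app:lemma}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
Let $\psi_i(b)=\log\E_{\pi_i}e^{bh}$. By the definition of the targets,
\[
 \log\frac{Z_i[g+h]}{Z_i[g]}=\psi_i(b_i),\qquad
 \log\frac{\dd\pi_i^{g}}{\dd\pi_i^{g+h}}=\psi_i(b_i)-b_ih .
\]
The two increments in \eqref{eq:expansion} are therefore $\sum_iw_i\psi_i(b_i)$ and $\sum_iw_i\psi_i(b_i)-m_\zeta(h)$. Now $\psi_i(0)=0$ and $\psi_i'(0)=\E_{\pi_i}h$, while $\psi_i''$ is the variance of $h$ under a tilt of $\pi_i$ and so lies in $[0,\|h\|_\infty^2]$. Since $\sum_iw_ib_i^2=1$, Taylor's formula gives $\sum_iw_i\psi_i(b_i)=m_\pi(h)+R$ with $0\le R\le\frac12\|h\|_\infty^2$.

For \eqref{eq:selfbound}, put $v=m_\pi(f)-m_\zeta(f)$ and choose $h=-v^\top f/B^2$. Then $\|h\|_\infty\le\|v\|/B$, and
\[
 0\le\cH[g+h,\zeta]\le\cH[g,\zeta]-\frac{\|v\|^2}{B^2}+\frac{\|v\|^2}{2B^2}. \qedhere
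\]
\end{proof}

\subsection{Convergence of the ladder}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau$ be the first time at which $\theta_t\notin\cO$, and fix $t<\tau$. Write $\nabla H$ for the gradient of $\theta\mapsto\cH[g_\theta,\zeta]$ at fixed $\zeta=\zeta_t$. Apply \eqref{eq:expansion} to $h=g_{\theta+\delta}-g_\theta$. For small $\delta$, (C1) gives $\|h\|_\infty\le B\|\delta\|$, so $R=O(\|\delta\|^2)$, and dominated convergence yields
\begin{equation}\label{eq:gradients}
 \nabla F=m_\pi(f_\theta),\qquad\nabla H=m_\pi(f_\theta)-m_\zeta(f_\theta).
\end{equation}
Thus $\dot\theta=-\eta(\nabla F-\nabla H)$ by \eqref{eq:dynamics}, and $\|\nabla H\|^2\le2B^2H$ by \eqref{eq:selfbound}.

At fixed $\theta$, one integration by parts in \eqref{eq:dynamics} shows that the motion of the laws changes $H$ at the rate $-\sum_iw_id_iI(\zeta_i\|\pi_i^\theta)$. This is at most $-2aH$ by (C3). The chain rule now gives
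\begin{equation}\label{eq:dissipation}
 \dot V\le-\eta(\nabla F+\nabla H)^\top(\nabla F-\nabla H)-2aH
 \le-\eta\|\nabla F\|^2-2(a-\eta B^2)H .
\end{equation}

In particular, $F(\theta_t)\le F_*+V_t\le F(\theta_0)+H_0$ for $t<\tau$. By Fatou's lemma $F$ is lower semicontinuous. If $\tau$ were finite, this bound would hold at $\tau$ and place $\theta_\tau$ in the open set $\cO$, a contradiction. So \eqref{eq:dissipation} holds at all times. Integrating it and using $V_T\ge0$ proves \eqref{eq:stationarity}. Under (C4) it gives $\dot V\le-\kappa V$, which proves \eqref{eq:rate}.
\end{proof}

\subsection{Ladders containing the physical level}

Now let $0<\alpha_1<\dots<\alpha_K=1$. The population $\nu_K$ has the fixed target $\varrho$, and we leave it out of the family indexed by $i$. The other $2K-1$ populations still satisfy \eqref{eq:normalization}, and $H$ denotes their lag. All $2K$ laws evolve as in \eqref{eq:dynamics}, and
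\[
 F(\theta)=\sum_iw_i\log Z_i[g_\theta]+c_K\E_\varrho g_\theta,\qquad
 \dot\theta=-\eta\{m_\zeta(f_\theta)+c_K\E_{\nu_K}f_\theta\}.
\]
Following \cite[Section~A.6]{vesper}, choose $\omega>0$ and set $J=c_K\omega\KL(\nu_K\|\varrho)$ and $V'=F-F_*+H+J$. In (C1)--(C4), replace $H_0$ by $H_0+J_0$, and include the population $\nu_K$ in (C2), (C3) and the definition of $a$.

\begin{siproposition}[Physical endpoint]\label{prop:endpoint}
Let $0<\varepsilon<1$, $L=\max\{2+2\varepsilon,\;c_K/(\varepsilon\omega)\}$ and $0<\eta<2a/(LB^2)$. Under \textup{(C1)--(C4)},
\[
 V'_t\le e^{-\kappa't}V'_0,\qquad\kappa'=\min\{2(1-\varepsilon)\eta\mu,\;2a-\eta LB^2\}.
\]
Under \textup{(C1)--(C3)} alone, \eqref{eq:stationarity} holds with $V'_0/(1-\varepsilon)$ in place of $V_0$.
\end{siproposition}

\begin{proof}
In \eqref{eq:gradients}, $\nabla F$ gains the term $c_K\E_\varrho f_\theta$. Hence
\[
 \dot\theta=-\eta(\nabla F-\nabla H+z),\qquad z=c_K(\E_{\nu_K}f_\theta-\E_\varrho f_\theta).
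\]
As before, $\|\nabla H\|^2\le2B^2H$. Applying \eqref{eq:selfbound} to the one-member family $(\varrho,1,1)$ at $g=0$ gives $\|z\|^2\le2B^2(c_K/\omega)J$. Since $J$ does not depend on $\theta$, the chain rule and Young's inequality yield
\begin{align*}
 \dot V'&\le-\eta(\nabla F+\nabla H)^\top(\nabla F-\nabla H+z)-2a(H+J)\\
 &\le-\eta(1-\varepsilon)\|\nabla F\|^2+\eta(1+\varepsilon)\|\nabla H\|^2+\frac{\eta}{2\varepsilon}\|z\|^2-2a(H+J)\\
 &\le-\eta(1-\varepsilon)\|\nabla F\|^2-(2a-\eta LB^2)(H+J).
\end{align*}
Before the exit time $\tau$ we have $|\partial_tg_{\theta_t}|\le2\eta B^2$, so the extra term $c_K\E_\varrho g_{\theta_t}$ is continuous up to a finite $\tau$. The first-exit argument of Section~\ref{app:main} therefore applies, and both conclusions follow as they did there.
\end{proof}

For $\varepsilon=\frac12$ this is the endpoint result of \cite{vesper}, with the constant $3+5c_K/\omega$ lowered to $\max\{3,2c_K/\omega\}$.

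\end{document}
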